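\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{Coded Caching with Almost Linear Subpacketization:
Almost Constant Rate at Every Fixed Cache Fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A server holding $N$ files of $F$ packets each broadcasts to $K$
users, each of which caches a fraction $\frac MN$ of the files. We
show that, for large $K$, subpacketization $F=K^{1+o(1)}$ suffices
to come close to the Maddah-Ali--Niesen rate $R^*$. Specifically,
for every fixed $\frac MN\in(0,1)$ there are schemes with
$F=K^{1+o(1)}$ whose rate grows more slowly than every iterated
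logarithm $\log\log\cdots\log K$. If instead $\frac MN=\frac tK$ and
$K-t\leq K/\log\log\cdots\log K$, with any fixed number of
logarithms, then the same subpacketization gives rate
$(1+o(1))R^*$. The schemes are placement delivery arrays, and within
this class the exponent $1$ is the best possible. The proof is
probabilistic and the results are asymptotic in $K$.
\end{abstract}

\section{Introduction}

In a $(K,M,N)$ caching system, a server with $N$ files reaches $K$
users over one noiseless broadcast link. Each file is split into $F$
packets, and $F$ is called the \emph{subpacketization}. Before the
demands are known, every user fills a cache that has the size of $M$
files. Every user then asks for one file, and the server sends a
message from which all users decode with the help of their caches.
The worst-case length of this message, measured in files, is the
\emph{rate} $R$.

For $\frac MN=\frac tK$, Maddah-Ali and Niesen \cite{MN} achieved
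\begin{align}\label{eq-MN}
R^*=\frac{K-t}{t+1},
\end{align}
which cannot be improved with uncoded placement when $N\geq K$
\cite{WTP,YMA}. This rate is bounded when $\frac MN$ is fixed, but
the scheme needs $F=\binom Kt$ packets.

Most schemes with smaller $F$ are placement delivery arrays (PDAs)
\cite{YCTC}, which can also be described by hypergraphs \cite{SZG}
or by induced matchings in bipartite graphs \cite{YTCC}. For fixed
$\frac MN$, no PDA has both $R=O(1)$ and $F=O(K)$ \cite{SZG}. The
Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov \cite{AMS}
give $F=K$ and $R=K^{\delta}$ for every $\delta>0$ and large $K$
\cite{STD}. Recent families with linear subpacketization are
collected in \cite{WPCWC}. The graphs of Fischer \emph{et al.}
\cite{FLN}, as refined in \cite{GKK}, give a rate close to $R^*$ for
$\frac MN$ close to $\frac12$, but with $F=K^{O(\log\log K)}$.

Song, Cai and Shi \cite{SCS} gave, for each integer $n\geq0$, a
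scheme with $F=O(K^{n+1})$. For fixed $n$ and $\frac MN$ and large
$K$, their rate formula equals $\frac{K-t-1}{n+1}$, which is linear
in $K$. They asked how small the rate can be when $F$ is polynomial.

In this paper we show that every degree larger than $1$ already
permits an almost constant rate. Let $\log^*K$ be the number of
times that the logarithm must be applied to $K$ to reach a value at
most $1$, and put
\begin{align}\label{eq-eL}
\varepsilon_K=2^{-(\log^*K)^4},\qquad
\Lambda_K=2^{2^{C(\log^*K)^4}},
\end{align}
where $C$ is a suitable absolute constant. The function $\Lambda_K$
grows more slowly than every fixed iterate of the logarithm. For all
sufficiently large $K$ and $\frac MN=\frac tK$ with $1\leq t<K$, we
obtain schemes with
$$F\leq K^{1+C/\log^*K}$$
and
$$R\leq\begin{cases}
\Lambda_KR^*,&\text{if }\frac MN\geq\varepsilon_K,\\
(1+\varepsilon_K)R^*,&\text{if }\frac MN\geq1-1/\Lambda_K.
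\end{cases}$$
In particular, for fixed $\frac MN$ and every $n\geq1$, the linear
rate of \cite{SCS} can be replaced by $\Lambda_K$. We do not obtain
a bounded rate for fixed $\frac MN$, and the bounds are meaningful
only for very large $K$.

Several ingredients are borrowed. Digit vectors of equal norm,
separated by their squared distance, come from Behrend \cite{Beh}
and Ruzsa and Szemer\'edi \cite{RS}. Testing a vertex by its inner
product with a codeword comes from \cite{FLN}, and discarding
atypical inner products is in the spirit of \cite{AMS}. We also use
repeated code concatenation \cite{For}. What we add is a chain of
$O(\log^*K)$ tests that share their counters. Each test passes the
evidence that two users differ to a sparser random set of positions,
and only the last test rejects a significant fraction of the
vertices.

Section II gives the model and a probabilistic lemma. Section III
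defines random states for the users and establishes their
properties. Section IV turns these states into caching schemes, and
Section V concludes.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. The function $\log$ has base $2$, and
$\log^{(i)}$ is its $i$-th iterate. Total variation distance is
denoted by $\TV$.

The files are $\mathbf W_1,\ldots,\mathbf W_N\in\mathbb F_2^F$. A
scheme of rate $R$ stores at most $MF$ bits, computed from the
files, at each user. For every demand vector
$(d_1,\ldots,d_K)\in[N]^K$, it broadcasts at most $RF$ bits, and
user $k$ must recover $\mathbf W_{d_k}$ from its cache and the
broadcast. Our schemes come from the following form of a PDA
\cite{SZG,YTCC}.

\begin{defn}
A \emph{$(P,S,m)$ matching system} consists of sets $\mathcal P$ and
$\mathcal S$ of sizes $P$ and $S$, and matchings
$\mathcal M_1,\ldots,\mathcal M_K\subseteq\mathcal P\times\mathcal S$
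of size at least $m$, such that for $j\neq k$ no pair of
$\mathcal M_j$ has both of its ends covered by $\mathcal M_k$.
\end{defn}

Exchanging the two sides of such a system gives an $(S,P,m)$
matching system.

For real $z$ and $\alpha$, let $\langle z\rangle_\alpha$ be the
point of $\alpha+\mathbb Z$ nearest to $z$, with ties broken
upwards. Then
\begin{align}\label{eq-round}
|\langle z\rangle_\alpha-z|\leq\tfrac12,\qquad
\langle z+c\rangle_{\alpha+c}=\langle z\rangle_\alpha+c.
\end{align}
A \emph{logistic} variable $Z$ has distribution function
$\Phi(z)=1/(1+e^{-z})$. It is symmetric, and $\E Z^2=\pi^2/3$. The
variable $\langle Z+c\rangle_\alpha$ takes the value
$x\in\alpha+\mathbb Z$ with probability $\varphi(x-c)$, where
$$\varphi(x)=\Phi(x+\tfrac12)-\Phi(x-\tfrac12).$$
We have $\Phi''=(1-2\Phi)\Phi'$ and $\Phi'''=(1-6\Phi+6\Phi^2)\Phi'$.
Both are at most $\Phi'$ in absolute value, so integration gives
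\begin{align}\label{eq-phi}
|\varphi'|\leq\varphi,\qquad|\varphi''|\leq\varphi.
\end{align}

The next lemma shows that rare shifts of such variables are hard to
distinguish from their average.

\begin{lem}\label{lem-shift}
Fix a finite set $I$ and $\alpha\in\mathbb R^I$. For
$c\in\mathbb R^I$, let
$f_c(x)=\prod_{\iota\in I}\varphi(x_\iota-c_\iota)$, which is a
probability distribution on $\alpha+\mathbb Z^I$.
\begin{itemize}
\item[1)] If $\|c\|_\infty\leq1$, then
$\sum_xf_c(x)^2/f_0(x)\leq\exp(3\|c\|_2^2)$.
\item[2)] Let $v_1,\ldots,v_n\in\mathbb R^I$ have disjoint supports
and $\|v_i\|_1\leq\omega\leq1$. Let $\xi_1,\ldots,\xi_n$ be
independent Bernoulli variables of mean $p$. Then, for every $c$,
$$\TV\big(\E f_{c+\sum_i\xi_iv_i},\,f_{c+p\sum_iv_i}\big)
\leq\sqrt n\,p\,\omega^2.$$
\end{itemize}
\end{lem}
\begin{IEEEproof}
1) By \eqref{eq-phi}, the ratio $\varphi(x-c_\iota)/\varphi(x)$
differs from $1$ by at most $e^{|c_\iota|}-1\leq\sqrt3|c_\iota|$. It
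has mean $1$ under $f_0$, so its second moment is at most
$1+3c_\iota^2$. Multiply over $\iota$.

2) Both distributions are products over the supports of the $v_i$
and the remaining coordinates. Consider the support of one $v_i$,
fix $x$, and let $g(y)$ be the corresponding factor of
$f_{c+yv_i}(x)$. By \eqref{eq-phi}, $|g'|\leq\omega g$ and
$|g''|\leq\omega^2g$. Hence $|g''|\leq e\omega^2g(p)$ on $[0,1]$,
and the error bound for linear interpolation gives
$$|(1-p)g(0)+pg(1)-g(p)|\leq\tfrac e2\,p\,\omega^2g(p).$$
Thus the $\chi^2$-divergence of the two factors is at most
$2p^2\omega^4$, and so is their relative entropy in nats. Add over
$i$ and apply Pinsker's inequality.
\end{IEEEproof}

\section{Random States of the Users}

From now on $K$ is sufficiently large, and all implied constants are
absolute. We give each user $k$ a random state $x(k)$ and a fixed
set $A_k$ of states. With probability close to $1$, a user will be
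\emph{regular} and will have $x(k)\in A_k$, while $x(j)\notin A_k$
for any two distinct regular users. Only $K^{1+o(1)}$ states will be
needed, and the laws of all the $x(k)$ will be comparable to one
common distribution.

\subsection{Parameters and arrays}

Let $r$ be the least power of two with $r\geq(\log^*K)^2$, and put
$$q=2^{4r},\qquad b=4q,\qquad L=2^{10r^2}.$$
Any quantity of size $2^{2^{O(r^2)}}$ is $o(\log^{(i)}K)$ for every
fixed $i$.

Let $L_1$ be the least power of two that is at least
$(\log\log K)^2$. As long as $L_h>L^2$, let $L_{h+1}$ be the least
power of two that is at least $\max\{L,(\log L_h)^2\}$. Let $H$ be
the first index with $L_H\leq L^2$. For $1\leq h<H$ we have
$L\leq L_{h+1}\leq\sqrt{L_h}$. Also $L_{h+2}\leq\log L_h$ whenever
$h+2<H$. Therefore
$$2\leq H\leq2\log^*K\leq r.$$
Let $L_0$ be the least multiple of $rL_1$ with
$4r^2L_0\geq(1+\frac1r)\log K$. Then
\begin{align}\label{eq-L0}
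4r^2L_0\leq(1+\tfrac2r)\log K.
\end{align}
For every $h\in[H]$, the ratio $L_{h-1}/L_h$ is a multiple of $r$,
and
\begin{align}\label{eq-Lh}
\log L_{h-1}\leq\sqrt{L_h}.
\end{align}
Put $n_h=(1+\frac1r)^hL_0/L_h$, so that $L_0\leq L_hn_h\leq2L_0$.
Let $\sigma<1$ be the power of two with $1\leq\sigma^2L_0<4$. Then
\begin{align}\label{eq-nh}
1/L_h\leq\sigma^2n_h\leq1\qquad(h\in[H]).
\end{align}

A \emph{digit} is an element of $\{0,\ldots,q-1\}$. For $h\in[H]$,
let $g=L_{h-1}/L_h$ and $g'=(1+\frac1r)g$. Fix a code $\mathcal C_h$
that maps $g$ digits to $g'$ digits and whose codewords pairwise
differ in more than $\frac{g'}{4r}$ positions. The greedy algorithm
finds one, because a Hamming ball of that radius has at most
$2^{g'}q^{g'/(4r)}=q^{g'/(2r)}\leq q^{g'-g}$ points.

A word of $L_0$ digits defines an $L_h\times n_h$ array at each
\emph{level} $h=0,\ldots,H$. At level $0$, the word is a single
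column. To pass from level $h-1$ to level $h$, cut each column into
$L_h$ consecutive blocks of $g$ digits and encode each block by
$\mathcal C_h$. Write the $s$-th codeword as row $s$ of $g'$ new
columns. These are the \emph{children} of the old column, and
$\pi(i)$ denotes the parent of column $i$. Note that
$g'\leq L_{h-1}$.

For an array $(u_{s,i})$ at level $h\geq1$, define
\begin{gather*}
\tilde u_{s,i}=\sum_{s'\geq s}b^{s-s'}u_{s',i},\qquad
\hat u_{s,i}=\sum_{s'<s}b^{s-s'}u_{s',i},\\
a_{s,i}=\tfrac12u_{s,i}^2,\qquad
a'_{s,i}=u_{s,i}\tilde u_{s,i}-\tfrac12u_{s,i}^2.
\end{gather*}
Then $0\leq\tilde u_{s,i}-u_{s,i}\leq\frac14$, both $a_{s,i}$ and
$a'_{s,i}$ lie in $[0,q^2]$, and
\begin{align}\label{eq-split}
b^{s-1}\tilde u_{1,i}=\hat u_{s,i}+\tilde u_{s,i}.
\end{align}

\begin{exam}
To illustrate \eqref{eq-split} with small numbers, take $q=4$,
$b=16$ and the column $(2,1,3)$. Then
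$\tilde u_1=2+\frac1{16}+\frac3{256}$ and
$16\tilde u_1=32+(1+\frac3{16})$. The first summand depends only on
the row above row $2$, and the second is close to the digit in row
$2$. In this way one number serves all rows of a column.
\end{exam}

Each user is identified with a tuple of $r$ words of $L_0$ digits,
called its \emph{parts} and indexed by $\tau\in[r]$. There are
$q^{rL_0}\geq K^{1+1/r}$ tuples. Classify them by the sums
$\sum_ia_{s,i}$ and $\sum_ia'_{s,i}$ at level $H$, for all $\tau$
and $s$. These $2rL_H$ sums lie in $[0,q^2n_H]$ and are multiples of
$\frac12b^{-L_H}$. So the logarithm of the number of classes is
$O(rL_H(rL_H+\log L_0))$, which is less than $\frac1r\log K$. We
choose the $K$ users as distinct tuples \emph{from one class}.

We write $u_{s,i}(k)$, $a_{s,i}(k)$ and so on for the arrays of user
$k$. The indices $\tau$ and $h$ are omitted when they are clear.

\subsection{Weights, counters and states}

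For $\tau\in[r]$ and $1\leq h<H$, put
$$\ell_{\tau,h}=4^{r+2-\tau},\quad
\theta_{\tau,h}=\sigma L_h^{\ell_{\tau,h}},\quad
p_{\tau,h}=\sigma L_h^{3\ell_{\tau,h}}.$$
At the last level put $\ell_{\tau,H}=16$ and
$\theta_{\tau,H}=\sigma L_H^{16}$. Thus $\ell_{\tau,h}\geq16$
always, and $\theta_{\tau,h}$ is nonincreasing in $h$. We have
$p_{\tau,h}<1$, because $\log(1/\sigma)=\Theta(\log\log K)$ and
$4^r\log L_1=o(\log\log K)$.

For each $\tau$ and $1\leq h<H$, \emph{select} each column
$i\in[n_h]$ independently with probability $p_{\tau,h}$. Let
$\zeta^{\tau,h}_i$ be $1/p_{\tau,h}$ if $i$ is selected, and $0$
otherwise. Put $\zeta^{\tau,0}_1=1$ and $\zeta^{\tau,H}_i=0$. For
$h\in[H]$, the \emph{weight} of column $i$ is
\begin{align}\label{eq-w}
w^{\tau,h}_i=\theta_{\tau,h}
\big(\zeta^{\tau,h-1}_{\pi(i)}-\zeta^{\tau,h}_i\big).
\end{align}
Its mean is $0$ if $h<H$, and $\theta_{\tau,H}$ if $h=H$.

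Each of the two terms in \eqref{eq-w} is, up to sign, either zero or
a power of two between $L_{h-1}^{-4^{r+2}}$ and $L^{-32}$. By
\eqref{eq-Lh} and $4^{r+2}\leq\sqrt L$, it follows that
\begin{align}\label{eq-wsize}
w_i^{\tau,h}\in2^{-L_h}\mathbb Z,\qquad|w^{\tau,h}_i|\leq1/q.
\end{align}

A \emph{board} is a binary string consisting of $r+H-1$
\emph{banks}, numbered $1-H,\ldots,r-1$. Each bank has
$\beta=(4r+3)L_Hn_H$ bits. The pair $(\tau,h)\in[r]\times[H]$ uses
bank $\tau-h$. It cuts the first $(4r+3)L_hn_h$ bits of that bank
into $n_h$ equal blocks and reads them as binary fractions
$$\phi_i\in(2b)^{-L_h}\mathbb Z/\mathbb Z,\qquad i\in[n_h],$$
which we call its \emph{counters}. Different pairs may read the same
bits, and this sharing keeps the board short.

The \emph{operation} $(\tau,h)$ of user $k$ adds
$w_i\tilde u_{1,i}(k)$ to $\phi_i$ modulo $1$, for every $i$. By
\eqref{eq-wsize}, this is well defined and permutes the boards.

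Let $I$ be the set of all $\iota=(\tau,h,s,i)$ with $\tau\in[r]$,
$h\in[H]$, $s\in[L_h]$ and $i\in[n_h]$. For a board $\mathbf b$, put
$\alpha_\iota(\mathbf b)=b^{s-1}\phi_i$, where $\phi_i$ is the
$i$-th counter of $(\tau,h)$. A \emph{state} is a pair
$x=(\mathbf b,X)$ with $X\in\alpha(\mathbf b)+\mathbb Z^I$. For
$c\in\mathbb R^I$, let $\nu_c$ be the law of the state in which
$\mathbf b$ is uniform and, given $\mathbf b$, the vector $X$ has
the distribution $f_c$ of Lemma \ref{lem-shift}.

\begin{defn}\label{def-round}
A \emph{round} consists of the column selections, a uniform initial
board, and logistic variables $(Z_\iota)_{\iota\in I}$, all
independent and common to all users. Starting from its own copy of
the initial board, user $k$ performs all its operations in order of
increasing $\tau$ and obtains a board $\mathbf b(k)$. Its state is
$x(k)=(\mathbf b(k),X(k))$, where
$$X_\iota(k)=\langle Z_\iota+c_\iota(k)\rangle_{\alpha_\iota(\mathbf b(k))},
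\qquad c_\iota(k)=w_i\tilde u_{s,i}(k).$$
\end{defn}

Operations with the same $\tau$ use different banks, so their order
is irrelevant. Given the selections, the board is uniform at every
stage, and hence $x(k)$ has law $\nu_{c(k)}$.

Let $\phi_i^-(k)$ be the value of the $i$-th counter of $(\tau,h)$
just before user $k$ performs that operation. Define
$$Y_\iota(k)=\langle Z_\iota\rangle_{b^{s-1}\phi_i^-(k)+w_i\hat u_{s,i}(k)}.$$

\begin{rem}\label{rem-Y}
We record three facts about these variables.
\begin{itemize}
\item[1)] $Y_\iota(k)$ depends on $k$ only through the parts before
$\tau$ and the rows above $s$ in the array $(\tau,h)$.
\item[2)] By \eqref{eq-round} and \eqref{eq-split}, we have
$X_\iota(k)=Y_\iota(k)+c_\iota(k)$ unless a later operation changes
a bit of the counter $\phi_i$. In all cases the two sides differ by
at most $1$.
\item[3)] Fix $\tau,h,s$ and the selections. By \eqref{eq-wsize},
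the offsets $b^{s-1}\phi_i^-(k)+w_i\hat u_{s,i}(k)$, $i\in[n_h]$,
are independent and uniform on a finite subgroup of
$\mathbb R/\mathbb Z$. Hence the $Y_{s,i}(k)$ are independent and
symmetric, with second moments at most
$(\pi/\sqrt3+\frac12)^2<6$. The same holds for the $X_{s,i}$ under
$\nu_c$ if $c$ vanishes on this row.
\end{itemize}
\end{rem}

\subsection{Separation of users}

Put $T_h=L_h^2/\sigma$.

\begin{defn}
User $k$ is \emph{regular} in a round if the following hold.
\begin{itemize}
\item[(i)] For all $\tau$ and $1\leq h<H$, at most $2p_{\tau,h}n_h$
columns are selected.
\item[(ii)] For all $\tau$, $h\in[H]$ and $s$, each of the sums
\begin{gather*}
\sum_iY_{s,i}(k)u_{s,i}(k),\\
\sum_i(w_i-\E w_i)a_{s,i}(k),\quad
\sum_i(w_i-\E w_i)a'_{s,i}(k)
\end{gather*}
has absolute value at most $T_h$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem-reg}
Each user is regular with probability at least $1-L^{-2}$.
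\end{lem}
\begin{IEEEproof}
By Chebyshev's inequality and \eqref{eq-nh}, each condition in (i)
fails with probability at most $1/(p_{\tau,h}n_h)\leq L^{-3}$.

The sums in (ii) have mean zero. By 3) of Remark \ref{rem-Y} and
\eqref{eq-nh}, the first has variance at most $6q^2/\sigma^2$. For
the other two, note that
$\theta_h^2n_h/p_h\leq L_h^{-16}/\sigma$ for $1\leq h<H$. If $h<H$,
the selections at level $h$ therefore contribute at most
$q^4/\sigma$ to the variance. If $h\geq2$, the selections at level
$h-1$ contribute at most
$$q^4L_{h-1}^2\,\theta_{h-1}^2n_{h-1}/p_{h-1}\leq q^4/\sigma.$$
So each sum exceeds $T_h$ in absolute value with probability at most
$6q^4/L_h^4$. A union bound over $\tau$, $h$ and $s$ gives a total
failure probability of at most $19q^4r^2/L^3\leq L^{-2}$.
\end{IEEEproof}

The \emph{scores} of a state $x=(\mathbf b,X)$ for user $k$ are
$$G_{\tau,h,s}(x,k)=\sum_{i\in[n_h]}X_{s,i}\,u_{s,i}(k).$$
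At level $H$, put
$\gamma_{\tau,s}=\theta_{\tau,H}\sum_i(a_{s,i}(k)+a'_{s,i}(k))$. By
the choice of the users, this number does not depend on $k$. Let
$A_k$ be the set of states $x$ such that, for all $\tau$ and $s$,
\begin{align}
|G_{\tau,h,s}(x,k)|&\leq T_h\qquad(1\leq h<H),\label{eq-A1}\\
G_{\tau,H,s}(x,k)&\geq\gamma_{\tau,s}-3T_H.\label{eq-A2}
\end{align}

\begin{lem}\label{lem-sep}
Suppose that user $k$ is regular.
\begin{itemize}
\item[1)] The state $x(k)$ satisfies \eqref{eq-A2}.
\item[2)] If $j\neq k$ is also regular, then $x(j)\notin A_k$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
The operations that use the bank of $(\tau,h)$ after it are
$(\tau+y,h+y)$ with $y\geq1$. In particular, there are none when
$h=H$.

1) At level $H$, Remark \ref{rem-Y} gives
$X_{s,i}(k)=Y_{s,i}(k)+w_i\tilde u_{s,i}(k)$. Since
$u\tilde u=a+a'$, condition (ii) shows that the score is within
$3T_H$ of $\gamma_{\tau,s}$.

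2) Suppose that $x(j)\in A_k$. Let $\tau$ be the first part in which
$j$ and $k$ differ. We work in this part throughout. Let $s_h$ be
the first row in which their arrays at level $h$ differ. The codes
are injective, so $s_h$ is the index of the block that contains row
$s_{h-1}$.

Fix $h\in[H]$, write $\ell=\ell_{\tau,h}$, and omit the row index
$s_h$. Put $\lambda_h=\theta_{\tau,h}n_h$. By \eqref{eq-nh},
$\lambda_h\geq L_h^{\ell-1}/\sigma$. In particular,
$T_h\leq\lambda_h/L^2$.

We first bound the effect of the later operations. Consider
$(\tau+y,h+y)$ with $y\geq1$. It changes a counter only if the
corresponding column or its parent is selected. The selection
probabilities involved are at most $\sigma L_h^{3\ell/4}$. By (i),
the operation therefore changes at most a fraction
$4\sigma L_h^{3\ell/4}$ of the $\beta\leq56r/\sigma^2$ bits of the
bank. There are fewer than $r$ such operations. Together they
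disturb at most $224r^2L_h^{3\ell/4}/\sigma$ counters of $(\tau,h)$.

By 1) of Remark \ref{rem-Y}, $Y_i(j)=Y_i(k)$ in row $s_h$. By 2) of
that remark,
\begin{align}\label{eq-score}
G(x(j),k)=\sum_i\big(Y_i(k)+w_i\tilde u_i(j)\big)u_i(k)+E_h,
\end{align}
where $E_H=0$ and, since $\ell\geq16$,
$$|E_h|\leq224qr^2L_h^{3\ell/4}/\sigma
\leq L_h^{\ell-3}/\sigma\leq\lambda_h/L^2.$$

Next, put $\Delta_i=u_i(k)-u_i(j)$ and
$$\psi_i=\tfrac12\Delta_i^2-\big(\tilde u_i(j)-u_i(j)\big)\Delta_i.$$
Expanding the square gives
\begin{align}\label{eq-square}
\tilde u_i(j)u_i(k)=a_i(k)+a'_i(j)-\psi_i.
\end{align}
If $\Delta_i=0$, then $\psi_i=0$. Otherwise
$\frac14\leq\psi_i\leq q^2$, because $\Delta_i$ is an integer.
Define
$$U_h=\frac1{n_h}\sum_i\zeta^{\tau,h-1}_{\pi(i)}\psi_i,\qquad
U'_h=\frac1{n_h}\sum_i\zeta^{\tau,h}_i\psi_i.$$
By \eqref{eq-w}, $\sum_iw_i\psi_i=\lambda_h(U_h-U'_h)$.

Let $h<H$, and substitute \eqref{eq-square} into \eqref{eq-score}.
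The score is bounded by \eqref{eq-A1}. The sums involving $Y(k)$,
$a(k)$ and $a'(j)$ are bounded by (ii), since $\E w_i=0$. Hence
\begin{align}\label{eq-link}
|U_h-U'_h|\leq\frac{4T_h+|E_h|}{\lambda_h}\leq\frac5{L^2}.
\end{align}

If $j$ and $k$ differ in row $s_h$ of a column at level $h<H$, then
they differ in row $s_{h+1}$ of at least a fraction $\frac1{4r}$ of
its children. This holds for $h=0$ as well. It follows that
$$U_1\geq\frac1{16r},\qquad
U_{h+1}\geq\frac{U'_h}{16rq^2}\geq2^{-9r}U'_h.$$
We claim that $U_h\geq2^{-10rh}$ for all $h\in[H]$. This holds for
$h=1$. If it holds for some $h<H$, then $U_h\geq1/L$. So
\eqref{eq-link} gives $U'_h\geq U_h/2$, and the claim follows for
$h+1$. In particular, $U_H\geq1/L$.

Finally, use \eqref{eq-score} and \eqref{eq-square} at level $H$.
Here $U'_H=0$ and $\sum_ia'_i(j)=\sum_ia'_i(k)$, so (ii) gives
\begin{align*}
G(x(j),k)&\leq\gamma_{\tau,s_H}+3T_H-\lambda_HU_H\\
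&\leq\gamma_{\tau,s_H}+3T_H-LT_H.
\end{align*}
This contradicts \eqref{eq-A2}.
\end{IEEEproof}

\subsection{Number and distribution of the states}

Let $\mathcal X$ be the set of states with $\|X\|_1\leq5|I|$. Call
user $k$ \emph{active} in a round if it is regular and
$x(k)\in A_k\cap\mathcal X$. Let $\rho_k(x)$ be the probability that
$k$ is active and $x(k)=x$. Put $D=L^2\exp(3L^{68})$.

\begin{lem}\label{lem-law}
We have $|\mathcal X|\leq K^{1+O(1/\log^*K)}$. Moreover, for every
user $k$,
$$\sum_{x\in\mathcal X}\min\{\rho_k(x),D\nu_0(x)\}\geq1-\frac1L.$$
\end{lem}
\begin{IEEEproof}
A state in $\mathcal X$ is determined by its board and by the
integer vector $\lfloor X\rfloor$, whose $\ell_1$-norm is at most
$6|I|$. There are at most $2^{|I|}\binom{7|I|}{|I|}\leq2^{8|I|}$
such vectors, and $|I|\leq2rHL_0$. Hence
\begin{align*}
\log|\mathcal X|&\leq(r+H)(4r+3)(1+\tfrac1r)^HL_0+16rHL_0\\
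&=\big(1+O(H/r)\big)\,4r^2L_0.
\end{align*}
The first claim follows from \eqref{eq-L0} and $H/r\leq2/\log^*K$.

Fix $k$ and put $\bar c=\E c(k)$. The law of $x(k)$ is
$\E\nu_{c(k)}$, and $c(k)$ is an affine function of the selection
indicators. We replace these indicators by their means, one pair
$(\tau,h)$ with $1\leq h<H$ at a time.

Write $\ell=\ell_{\tau,h}$. Selecting a column $i$ adds to $c(k)$ a
fixed vector $v_i$. This vector is supported on the $L_h$ entries of
that column and the at most $2L_h$ entries of its children. The
supports are disjoint for different $i$, and
$$\|v_i\|_1\leq3qL_h\,\theta_{\tau,h}/p_{\tau,h}\leq L_h^{2-2\ell}.$$
Under every $\nu_c$ the board is uniform. So we may fix the board
and all other indicators and apply 2) of Lemma \ref{lem-shift}. By
\eqref{eq-nh}, the replacement changes the law by at most
$$\sqrt{n_h}\,p_{\tau,h}L_h^{4-4\ell}\leq L_h^{4-\ell}\leq L^{-12}$$
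in total variation. There are at most $r^2$ replacements, so
\begin{align}\label{eq-tv}
\TV(\E\nu_{c(k)},\nu_{\bar c})\leq L^{-2}.
\end{align}

The vector $\bar c$ vanishes at all levels $h<H$. By 3) of Remark
\ref{rem-Y} and the Chebyshev estimate in Lemma \ref{lem-reg}, a
state of law $\nu_{\bar c}$ violates \eqref{eq-A1} with probability
at most $L^{-2}$. By \eqref{eq-tv}, $x(k)$ violates it with
probability at most $2L^{-2}$.

By \eqref{eq-wsize}, $|X_\iota(k)|\leq|Z_\iota|+\frac32$.
Chebyshev's inequality then shows that $x(k)\notin\mathcal X$ with
probability at most $4/|I|\leq L^{-2}$. Together with Lemma
\ref{lem-reg} and 1) of Lemma \ref{lem-sep}, this shows that $k$ is
inactive with probability at most $4L^{-2}$. Hence, by
\eqref{eq-tv},
\begin{align}\label{eq-rho}
\sum_x|\rho_k(x)-\nu_{\bar c}(x)|\leq6L^{-2}.
\end{align}

At level $H$, the entries of $\bar c$ lie between $0$ and
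$q\sigma L_H^{16}\leq1$. So
$$\|\bar c\|_2^2\leq rL_Hn_H\,q^2\sigma^2L_H^{32}
\leq L_H^{34}\leq L^{68}.$$
Applying 1) of Lemma \ref{lem-shift} to each board gives
$\sum_x\nu_{\bar c}(x)^2/\nu_0(x)\leq\exp(3L^{68})$. By Markov's
inequality, the states with $\nu_{\bar c}(x)>D\nu_0(x)$ have
$\nu_{\bar c}$-measure at most $L^{-2}$. By \eqref{eq-rho}, the sum
in the lemma is therefore at least $1-7L^{-2}\geq1-1/L$.
\end{IEEEproof}

\section{Coded Caching With Almost Linear Subpacketization}

We now build a matching system whose two sides are copies of states
and independent rounds. Put $V=\max\{|\mathcal X|,K\}$.

\begin{lem}\label{lem-system}
For all integers $S\geq L^2\ln K$ and $P\geq V+DLS$, there is a
$(P,S,(1-\frac3L)S)$ matching system.
\end{lem}
\begin{IEEEproof}
Declare an active user $k$ with state $x$ inactive with probability
$1-\min\{1,D\nu_0(x)/\rho_k(x)\}$, using an extra independent coin
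that we regard as part of the round. By Lemma \ref{lem-law}, we may
then assume that $\rho_k\leq D\nu_0$ and
$\sum_x\rho_k(x)\geq1-1/L$.

Let $\mathcal S$ index $S$ independent rounds. Let $\mathcal P$
contain $\lceil DLS\nu_0(x)\rceil$ copies of each $x\in\mathcal X$,
together with unused elements that bring its size to $P$. To define
$\mathcal M_k$, go through the rounds in order. Whenever $k$ is
active, match the round to a copy of $x(k)$ that $\mathcal M_k$ does
not yet cover, if there is one.

Consider a pair of $\mathcal M_j$ whose round is covered by
$\mathcal M_k$, where $k\neq j$. Both users are active in that
round, so $x(j)\notin A_k$ by Lemma \ref{lem-sep}. The matching
$\mathcal M_k$ covers only copies of states in $A_k$. Hence it does
not cover the other end of the pair.

It remains to bound the sizes. Suppose that $k$ is active with state
$x$ in a given round. The expected number of earlier rounds with the
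same property is at most $DS\nu_0(x)$. By Markov's inequality, all
copies of $x$ are already used with probability at most $1/L$. Thus
$\E|\mathcal M_k|\geq(1-\frac2L)S$.

Changing one round changes $|\mathcal M_k|$ by at most $1$. By the
bounded differences inequality \cite{McD},
$$\Pr\big[|\mathcal M_k|<(1-\tfrac3L)S\big]\leq e^{-2S/L^2}\leq K^{-2}.$$
So some outcome is good for all $K$ users.
\end{IEEEproof}

A matching system gives a scheme in the usual way
\cite{YCTC,YTCC,STD}.

\textbf{Construction 1}: Given a $(P,S,m)$ matching system, write
each file as $\mathbf W_n=(W_{n,x})_{x\in\mathcal P}$.
\begin{itemize}
\item[(i)] (Placement Scheme) User $k$ stores $W_{n,x}$ for all
$n\in[N]$ and all $x$ not covered by $\mathcal M_k$.
\item[(ii)] (Delivery Scheme) For each $y\in\mathcal S$, the server
sends
$$\bigoplus_{(j,x):\,(x,y)\in\mathcal M_j}W_{d_j,x}.$$
\item[(iii)] (Decoding Scheme) For each $(x,y)\in\mathcal M_k$, user
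$k$ obtains $W_{d_k,x}$ by cancelling the other summands of
transmission $y$.
\end{itemize}

\begin{lem}\label{lem-scheme}
Construction 1 is a coded caching scheme with $F=P$ and $R=S/P$
whenever $\frac MN\geq1-\frac mP$.
\end{lem}
\begin{IEEEproof}
Each user stores at most $P-m$ packets of each file. Let
$(x,y)\in\mathcal M_k$. Any other summand of transmission $y$ comes
from a pair $(x',y)\in\mathcal M_j$ with $j\neq k$. Since
$\mathcal M_k$ covers $y$, it does not cover $x'$. So user $k$ has
stored $W_{d_j,x'}$.
\end{IEEEproof}

\begin{thm}\label{thm-main}
There is an absolute constant $C$ such that the following holds,
with $\varepsilon_K$ and $\Lambda_K$ as in \eqref{eq-eL}. Let $K$ be
sufficiently large, let $N$ be arbitrary, and let
$\frac MN=\frac tK\geq\varepsilon_K$ with $t\in[K-1]$. Then
Construction 1 gives a scheme for the $(K,M,N)$ caching system with
$F\leq K^{1+C/\log^*K}$ and
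$$R\leq\Lambda_K\Big(1-\frac MN\Big)\leq\Lambda_KR^*.$$
If moreover $\frac MN\geq1-1/\Lambda_K$, then the scheme satisfies
$$R\leq(1+\varepsilon_K)\Big(1-\frac MN\Big)\leq(1+\varepsilon_K)R^*.$$
\end{thm}
\begin{IEEEproof}
Put $\delta=1-\frac tK$. Then $\frac1K\leq\delta\leq R^*$ by
\eqref{eq-MN}. Since $r=\Theta((\log^*K)^2)$, we can choose $C$ so
that $\Lambda_K\geq(8DL)^2$. Also $5/L\leq\varepsilon_K$.

Suppose first that $\delta\leq1/(8DL)$, which includes the case
$\frac MN\geq1-1/\Lambda_K$. Take
$$P=\lceil V\log^2K\rceil,\qquad
S=\Big\lceil\frac{\delta P}{1-3/L}\Big\rceil.$$
Since $\delta P\geq\log^2K$, we have $S\geq L^2\ln K$ and
$S\leq(1+\frac5L)\delta P$. Hence $V+DLS\leq V+P/4\leq P$, and Lemma
\ref{lem-system} gives matchings of size at least $\delta P$. By
Lemma \ref{lem-scheme}, we obtain $F=P$ and
$R\leq(1+\varepsilon_K)\delta$.

Suppose now that $\delta>1/(8DL)$. Apply Lemma \ref{lem-system} with
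$S=V$ and $P=\lceil2DLV\rceil$, and exchange the two sides. Since
$\frac MN\geq3/L$, Lemma \ref{lem-scheme} gives $F=V$ and
$$R=P/V\leq8DL\leq(8DL)^2\delta\leq\Lambda_K\delta.$$

In both cases, Lemma \ref{lem-law} gives $F\leq K^{1+C/\log^*K}$ if
$C$ is large enough.
\end{IEEEproof}

Two comparisons put these parameters in context.
\begin{itemize}
\item[1)] The exponent of $F$ is optimal among PDAs. In a PDA, the
summands of one transmission have distinct packet indices, so there
are at most $F$ of them. At least $K(1-\frac MN)F$ packets must be
delivered, and hence $F\geq K(1-\frac MN)/R$. Every PDA that meets
the first rate bound of Theorem \ref{thm-main} thus has
$F\geq K/\Lambda_K=K^{1-o(1)}$.
\item[2)] Let $1\leq K-t\leq K/\log^{(i)}K$ for some fixed $i$. Then
the second rate bound applies for large $K$. For $N\geq K$, the rate
is asymptotically optimal among schemes with uncoded placement
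\cite{WTP,YMA}. In this range the subpacketization $\binom Kt$ of
\cite{MN} can be as large as $2^{K^{1-o(1)}}$, whereas ours is
$K^{1+o(1)}$.
\end{itemize}

For a fixed cache fraction, which is the setting of
\cite[Theorem 2]{SCS}, we obtain the following.

\begin{thm}
Fix $\mu\in(0,1)$, $\epsilon>0$ and an integer $i\geq1$. For all
sufficiently large $K$, every $(K,M,N)$ caching system with
$\frac MN\geq\mu$ has a coded caching scheme with
$F\leq K^{1+\epsilon}$ and $R\leq\log^{(i)}K$.
\end{thm}
\begin{IEEEproof}
Apply Theorem \ref{thm-main} with $t=\lfloor\mu K\rfloor$, and leave
any remaining cache space unused. For large $K$ we have
$\frac tK\geq\varepsilon_K$, $C/\log^*K\leq\epsilon$ and
$\Lambda_K\leq\log^{(i)}K$.
\end{IEEEproof}

\section{Conclusions}

For large $K$, subpacketization $K^{1+o(1)}$ gives a rate below
every iterated logarithm at each fixed cache fraction. It gives rate
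$(1+o(1))R^*$ once the uncached fraction is at most $1/\Lambda_K$.
Our argument loses a factor at each of its $O(\log^*K)$ levels, so
it does not decide whether $F=K^{1+o(1)}$ permits a bounded rate at
a fixed cache fraction. It would also be useful to find explicit
versions for moderate $K$.

\end{document}
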